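# PARI-MUTUEL AND HIERARCHICAL MODELS: MONOTONICITY OF EVERY ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montes, Miranda and Destercke determined which pari-mutuel models on a finite space are belief functions. We extend their theorem to every order of monotonicity and to two larger families of models, always on finite spaces. The first family is given by consistent probability bounds on a cross-free family of events, and includes pari-mutuel models, probability intervals and p-boxes. For each $k\ge3$, we characterize its $k$-monotone members by a condition at each node of a tree and an inequality for each clique of size at most $k$ in a chordal graph. For rational bounds, this gives the exact order of monotonicity in polynomial time. The second family is that of vertical barrier models, for which we characterize $k$-monotonicity by explicit inequalities in the parameters.

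**Keywords:** Pari-mutuel model, $k$-monotonicity, belief functions, probability intervals, cross-free families, vertical barrier models.

## 1. Introduction

The *pari-mutuel model* (PMM) turns a probability $P_0$ into the upper probability $\min\{(1+\delta)P_0,1\}$, where $\delta>0$ plays the role of a bookmaker's margin [14]. Its lower probability is always 2-monotone. Montes, Miranda and Destercke [11, Thm. 2] proved that it is completely monotone, that is, a belief function, in exactly four situations, labelled (B1)–(B4). For the orders in between, they gave one obstruction to 3-monotonicity [11, Prop. 5].

Complete monotonicity has also been studied for two generalizations of the PMM. For probability intervals [5], sufficient conditions are due to Boodgumarn, Thipwiwatpotjana and Lodwick [2] and to Sangalli, Krak and de Campos [12, Thm. 3.2]. For vertical barrier models [4], conditions were given by Miranda, Pelessoni and Vicig [10]. In a related setting, 3-alternating matroid rank functions are automatically completely alternating [1, Ex. 4.17]. We shall see that no such collapse takes place for PMMs.

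In this paper we determine when these imprecise probability models are $k$-monotone, for every $3\le k\le\infty$, on a finite space. We also allow bounds on a whole hierarchy of events, and not only on singletons. After the preliminaries of Section 2, we proceed as follows:

- Section 3 characterizes the $k$-monotone PMMs and probability intervals. For PMMs, the case $k=\infty$ gives back the theorem of [11].
- Section 4 contains the main result, Theorem 2, which characterizes $k$-monotonicity for arbitrary consistent bounds on a cross-free family of events. We deduce the Möbius inverse of the 3-monotone models in this class, and a method for computing the exact order of monotonicity.
- Section 5 characterizes the $k$-monotone vertical barrier models, and in particular the $k$-monotone total variation neighbourhoods.

Some final comments are given in Section 6.

## 2. Preliminary concepts

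Throughout, $\mathcal X$ is a set with $n\ge3$ elements. We write $x$ for $\{x\}$ and $t_+$ for $\max\{t,0\}$. For a vector $w$ we put $w(A)=\sum_{x\in A}w_x$ and $w_T=(w_x)_{x\in T}$.

### 2.1. Lower probabilities and $k$-monotonicity

A *coherent lower probability* $\underline P$ is the lower envelope of a non-empty closed convex set $\mathcal M$ of probability measures. It is monotone and super-additive, and its conjugate is $\overline P(A)=1-\underline P(A^c)$. It is *$k$-monotone* if
$$\underline P\Big(\bigcup_{i=1}^pA_i\Big)\ge\sum_{\emptyset\ne J\subseteq\{1,\dots,p\}}(-1)^{|J|+1}\underline P\Big(\bigcap_{i\in J}A_i\Big)$$
for all finite $p\le k$ and all events $A_i$. For $k=\infty$ it is called a *belief function*.

Let $m$ be the Möbius inverse of $\underline P$, so that $\underline P(A)=\sum_{E\subseteq A}m(E)$. For disjoint $S,T$, define
$$q(T|S)=\sum_{A\subseteq T}(-1)^{|A|}\underline P\big((S\cup A)^c\big)=\sum_{T\subseteq E\subseteq S^c}m(E).$$
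Chateauneuf and Jaffray [3] proved that $\underline P$ is $k$-monotone if and only if
$$q(T|S)\ge0\quad\text{for all disjoint }S,T\text{ with }2\le|T|\le k.\tag{1}$$
This inequality always holds when $|T|\le1$. Note also that
$$q(T\cup z|S)=q(T|S)-q(T|S\cup z)\quad\text{for }z\notin S\cup T.\tag{2}$$

For disjoint events, let
$$I(A,C)=\overline P(A)+\overline P(C)-\overline P(A\cup C)\ge0.$$
This is the *mutual coverage* of [9]. The facts in the next lemma are standard; for the link between mutual coverage and third-order monotonicity, see also [9].

**Lemma 1.** *Let $\underline P$ be coherent and 3-monotone.*

*(a) If $S,A_1,A_2,A_3$ are pairwise disjoint, then $\sum_{J\subseteq\{1,2,3\}}(-1)^{|J|}\underline P\big((S\cup\bigcup_{i\in J}A_i)^c\big)\ge0$.*

*(b) $I(\cdot,C)$ is non-decreasing and sub-additive on the subsets of $C^c$.*

*(c) If $q(T|S)\ne0$, then $I(x,y)\ge q(\{x,y\}|S)>0$ for all distinct $x,y\in T$.*

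*Proof.* For (a), apply 3-monotonicity to the events $(S\cup A_i)^c$. In (b), the first claim follows from 2-monotonicity. The second follows from the first and from (a) with $S=\emptyset$ and $A_3=C$.

By (1) and (2), $q(\{x,y\}|\cdot)$ is non-negative and non-increasing, and its value at $\emptyset$ is $I(x,y)$. If it vanishes at $S$, then so does every term of
$$q(T|S)=\sum_{A\subseteq T\setminus\{x,y\}}(-1)^{|A|}q(\{x,y\}|S\cup A).$$
This proves (c). □

### 2.2. The models

The PMM $(P_0,\delta)$ satisfies
$$\underline P(A^c)=\big(1-(1+\delta)P_0(A)\big)_+.\tag{3}$$
A *probability interval* is given by bounds $l_x\le P(x)\le u_x$. It is *reachable* if each bound is attained by some probability satisfying all of them. In that case, with $w=u-l$ and $d=1-l(\mathcal X)$, its lower envelope is [5]
$$\underline P(A^c)=\max\{l(A^c),1-u(A)\}=l(A^c)+(d-w(A))_+.\tag{4}$$

A family of events is *cross-free* if any two of its members are nested, are disjoint, or have union $\mathcal X$.

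**Definition 1.** A *hierarchical model* is the lower envelope $\underline P$ of a non-empty set
$$\mathcal M=\{P\text{ probability}\mid l_C\le P(C)\le u_C\ \ \forall C\in\mathcal K\},$$
where $\mathcal K$ is cross-free.

Probability intervals, and hence PMMs [11, Thm. 1], correspond to the family of singletons. Generalized p-boxes [6] correspond to chains. The classes of any taxonomy of $\mathcal X$ also form a cross-free family.

## 3. $k$-monotone PMMs and probability intervals

For $t\in\mathbb R$ and $h_1,\dots,h_r\ge0$, define
$$D(t;h_1,\dots,h_r)=\sum_{J\subseteq\{1,\dots,r\}}(-1)^{|J|}(t-h(J))_+.$$
We start with two lemmas about the sign of this function, which will also be needed in later sections.

**Lemma 2.** *Let $H=h_1+\dots+h_r$.*

*(a) $D=0$ if $t\le0$, if some $h_i=0$, or if $r\ge2$ and $H\le t$. Deleting an argument $h_i\ge t$ does not change $D$.*

*(b) $D\ge0$ if $r\le2$.*

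*(c) For $r=3$, we have $D<0$ if and only if $0<h_i<t$ for all $i$ and $t<H<2t$.*

*Proof.* Statement (a) is immediate, and (b) holds because $t\mapsto t_+$ is non-negative, non-decreasing and convex. In (c) we may therefore assume that $0<h_i<t$ and $e:=H-t>0$. Then
$$D=H-2t+\sum_{i=1}^3(h_i-e)_+=\max_{J\subseteq\{1,2,3\}}\big(e-t+h(J)-|J|e\big).$$
This is non-negative if $H\ge2t$. For $|J|=0,1,2,3$, the terms of the maximum have the respective forms $e-t$, $h_i-t$, $-h_i$ and $-e$. All of them are negative if $H<2t$. □

**Lemma 3.** *Let $r\ge3$ and $h_1,\dots,h_r\in(0,t)$. Assume that $D(t-h(S);h_T)\ge0$ for all disjoint index sets $S,T$ with $|T|=3$. Then either $h_1+\dots+h_r\le t$, or $h_i+h_j>t$ for all $i\ne j$.*

*Proof.* By Lemma 2(c), the sum of any triple is either at most $t$ or at least $2t$. In the first case its pairs have sums smaller than $t$, and in the second they have sums greater than $t$. Thus two triples sharing a pair are of the same kind, and so all triples are of the same kind. If it is the second kind, we are done.

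Assume that it is the first, and that the total sum exceeds $t$. Take a minimal $J$ with $h(J)>t$ and a triple $T\subseteq J$, and put $t'=t-h(J\setminus T)$. By minimality, each pair in $T$ has sum at most $t'$. Hence $h_i<t'$ for $i\in T$, and $t'<h(T)\le 3t'/2$. Lemma 2(c) gives $D(t';h_T)<0$, a contradiction. □

**Proposition 1.** *Let $t>0$, $w\in[0,\infty)^{\mathcal X}$, $N=\{x:0<w_x<t\}$ and $3\le k\le\infty$. The following are equivalent:*

*(i) $D(t-w(S);w_T)\ge0$ for all disjoint $S,T$ with $2\le|T|\le k$.*

*(ii) Either $w(N)\le t$, or $\sum_{x\in T}(t-w_x)\le t$ for every $T\subseteq N$ with $|T|\le k$.*

*Proof.* An element of weight zero can be deleted from $S$, and makes $D$ vanish if it lies in $T$. An element of weight at least $t$ can be deleted from $T$, and makes $D$ vanish if it lies in $S$. By Lemma 2(b), only the sets $S,T\subseteq N$ with $|T|\ge3$ matter in (i).

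Both statements hold if $w(N)\le t$, and also if $w(N)>t$ and $|N|=2$. In the remaining case, each of them implies that $w_x+w_y>t$ for all distinct $x,y\in N$. For (i) this is Lemma 3. For (ii), take a third element $z\in N$ and note that $w_x+w_y\ge2t-w_z>t$.

Given this, $D(t-w(S);w_T)$ equals $(t-w(S))_+$ if $S\ne\emptyset$, and $t-\sum_{x\in T}(t-w_x)$ if $S=\emptyset$. The equivalence follows. □

**Theorem 1.** *Let $3\le k\le\infty$.*

*(a) Consider a PMM, and let $N=\{x:0<\overline P(x)<1\}$. It is $k$-monotone if and only if*
$$(1+\delta)P_0(N)\le1\qquad\text{or}\qquad\sum_{x\in T}\underline P(x^c)\le1\ \ \forall T\subseteq N\text{ with }|T|\le k.$$

*(b) Consider a reachable probability interval, with $w,d$ as in (4), and let $N=\{x:0<w_x<d\}$. It is $k$-monotone if and only if*
$$w(N)\le d\qquad\text{or}\qquad\sum_{x\in T}(d-w_x)\le d\ \ \forall T\subseteq N\text{ with }|T|\le k.$$

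*Proof.* Combine (1) and Proposition 1 with (3) and (4). The additive term in (4) contributes nothing to $q(T|S)$ when $|T|\ge2$, and the case $d=0$ is trivial. □

For $k=\infty$, cases (B3) and (B4) of [11] fall under the first alternative in (a), and (B1) and (B2) under the second. In (b), the sufficient condition of [2] requires $w_x<d$ for at most two elements, while that of [12] reads $\sum_{x\in\mathcal X}(d-w_x)\le d$.

**Example 1.** Let $P_0$ be uniform and $3\le k\le n$. The PMM is $k$-monotone if and only if $\delta\ge n-1-n/k$. Hence, for every $k\ge3$ there are PMMs that are $k$-monotone but not $(k+1)$-monotone. ♦

## 4. $k$-monotone hierarchical models

Fix a hierarchical model. After adding redundant bounds, we may assume that $\mathcal K$ contains the singletons, is closed under complements, and excludes $\emptyset$ and $\mathcal X$.

By the splits-equivalence theorem [13, Sec. 3.1], there is then a tree with leaf set $\mathcal X$ and no vertices of degree two, such that $\mathcal K$ consists of the sets of leaves lying on one side of an edge. We call these sets *clusters*, and the inner vertices *nodes*.

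Removing a node $v$ partitions $\mathcal X$ into a family $\mathcal B_v$ of at least three clusters, its *branches*. Any two or three outcomes lie in different branches of some node. If $B$ is a cluster with $|B|\ge2$, then $B^c$ is a branch of a unique node, whose other branches are the *children* of $B$. Every cluster strictly included in $B$ is included in one of its children.

### 4.1. Decomposition at a node

For a cluster $B$ and a node $v$, define the non-negative numbers
$$\omega_B=\overline P(B)-\underline P(B),\qquad \alpha(B)=\underline P(B)-\sum_{B'\text{ child of }B}\underline P(B'),\qquad d_v=1-\sum_{B\in\mathcal B_v}\underline P(B).$$
Then $\underline P(B)$ is the sum of $\alpha(C)$ over the clusters $C\subseteq B$. Moreover, $d_v=\omega_B+\alpha(B^c)\ge\omega_B$ for $B\in\mathcal B_v$. For an event $A$, let
$$\mu_B(A)=I(A\cap B,B^c),\qquad\sigma_v(A)=\sum_{B\in\mathcal B_v}\mu_B(A).$$
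These quantities can be computed by the usual dynamic programming on a tree.

**Lemma 4.** *For a singleton, $\mu_x(A)$ is $\omega_x$ if $x\in A$, and zero otherwise. If $B$ has children $B_1,\dots,B_r$, then*
$$\mu_B(A)=\min\Big\{\omega_B,\Big(\sum_{i=1}^r\mu_{B_i}(A)-\alpha(B)\Big)_+\Big\}.\tag{5}$$
*Moreover, for every node $v$,*
$$\overline P(A)=\sum_{B\in\mathcal B_v}\overline P(A\cap B)-(\sigma_v(A)-d_v)_+,\tag{6}$$
$$\underline P(A^c)=\sum_{B\in\mathcal B_v}\underline P(B\setminus A)+(d_v-\sigma_v(A))_+.\tag{7}$$

*Proof.* We use two observations. First, let $P_B\in\mathcal M$, for $B\in\mathcal B_v$, satisfy $\sum_BP_B(B)=1$. Then $\sum_BP_B(\cdot\cap B)\in\mathcal M$, because each cluster or its complement is included in a branch of $v$.

Second, if $0\le\nu_i\le\omega_i$ and $0\le\tau\le\sum_i\omega_i$, then
$$\min\Big\{\sum_i(\nu_i-t_i)_+:0\le t_i\le\omega_i,\ \sum_it_i=\tau\Big\}=\Big(\sum_i\nu_i-\tau\Big)_+.\tag{8}$$
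Indeed, the right-hand side is a lower bound, and it is attained by taking either all $t_i\le\nu_i$ or all $t_i\ge\nu_i$.

Fix $A$, and let $\nu_B\in[0,\omega_B]$ be the numbers generated by the recursion in the statement. For $t\in[0,\omega_B]$, define
$$f_B(t)=\max\{P(A\cap B):P\in\mathcal M,\ P(B)=\underline P(B)+t\}.$$
We show by induction on $|B|$ that
$$f_B(t)=\overline P(A\cap B)-(\nu_B-t)_+.\tag{9}$$
This is clear for singletons. Otherwise, the first observation shows that $f_B(t)$ is the maximum of $\sum_if_{B_i}(t_i)$ subject to $\sum_it_i=t+\alpha(B)$. By (8), it equals a constant minus $(y-t)_+$, where $y=\sum_i\nu_{B_i}-\alpha(B)$. On $[0,\omega_B]$ we have
$$(y-t)_+=(y-\omega_B)_++(\nu_B-t)_+.$$
Since the maximum of $f_B$ is $\overline P(A\cap B)$, we obtain (9).

From (9),
$$\overline P(A\cup B^c)=\max_t\big(f_B(t)+1-\underline P(B)-t\big)=\overline P(A\cap B)+\overline P(B^c)-\nu_B,$$
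so $\nu_B=\mu_B(A)$. Next, $\overline P(A)$ is the maximum of $\sum_{B\in\mathcal B_v}f_B(t_B)$ subject to $\sum_Bt_B=d_v$, and (8) gives (6). Finally, (7) follows from (6) by conjugacy, because
$$\mu_B(A)-\overline P(A\cap B)=\underline P(B\setminus A)-\underline P(B).\qquad\square$$

Thus $\mu_B$ and $\sigma_v$ are non-decreasing, and $0\le\mu_B\le d_v$ for $B\in\mathcal B_v$. If $A$ and $C$ are included in two different branches of $v$, then (6) gives
$$I(A,C)=(\sigma_v(A)+\sigma_v(C)-d_v)_+.\tag{10}$$
If $T$ meets at least two branches of $v$, the terms of (7) that depend on a single branch cancel in $q(T|S)$, whence
$$q(T|S)=\sum_{A\subseteq T}(-1)^{|A|}\big(d_v-\sigma_v(S\cup A)\big)_+.\tag{11}$$
In particular, if $x_1,\dots,x_r\notin S$ lie in different branches $B_1,\dots,B_r$, then
$$q(\{x_1,\dots,x_r\}|S)=D(t;h_1,\dots,h_r),\quad t=d_v-\sigma_v(S),\quad h_i=\mu_{B_i}(S\cup x_i)-\mu_{B_i}(S).\tag{12}$$
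Taking $r=2$ shows that hierarchical models are 2-monotone. This fact is classical in the theory of submodular functions on crossing families [7].

Define the *interaction graph* on $\mathcal X$ by joining $x$ and $y$ when $I(x,y)>0$. A *clique* is a non-empty set of pairwise adjacent outcomes. Let
$$\varphi(T)=1-\sum_{C\in\mathcal K,\ T\not\subseteq C}\alpha(C).$$

**Lemma 5.** *Every clique $T$ satisfies $q(T|\emptyset)=\varphi(T)$. Moreover, $I(x,y)=\varphi(\{x,y\})_+$ for all $x\ne y$.*

*Proof.* Let $A\ne\emptyset$. The maximal clusters disjoint from $A$ partition $A^c$, so by super-additivity
$$\underline P(A^c)\ge\sum_{C\in\mathcal K,\ C\cap A=\emptyset}\alpha(C).\tag{13}$$
We claim that equality holds when $A$ is a clique. If $|A|=1$, this is because $A^c$ is a cluster.

Otherwise, take $P\in\mathcal M$ with $P(A^c)=\underline P(A^c)$, and let $C$ be a maximal cluster disjoint from $A$. Since $|C^c|\ge2$, it is a branch of a node $v$. The set $A$ meets at least two branches of $v$, since otherwise the complement of the branch including $A$ would contradict the maximality of $C$. Hence $\sigma_v(A)>d_v$ by (10), and (7) gives
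$$P(A^c)=\sum_{B\in\mathcal B_v}\underline P(B\setminus A).$$
This forces $P(C)=\underline P(C)$. Summing over the maximal clusters proves the claim.

For a clique $T$, we deduce that
$$q(T|\emptyset)=1+\sum_{C\in\mathcal K}\alpha(C)\sum_{\emptyset\ne A\subseteq T\setminus C}(-1)^{|A|}=\varphi(T).$$
For an arbitrary pair, the same computation and (13) give $I(x,y)\ge\varphi(\{x,y\})$, with equality if $I(x,y)>0$. □

### 4.2. Necessary and sufficient conditions

Let $N_v=\{x:\sigma_v(x)<d_v\}$. By monotonicity, $\sigma_v(A)<d_v$ implies $A\subseteq N_v$.

**Definition 2.** A node $v$ is called:

- *thin* if $\mu_B(N_v)>0$ for at most two of its branches $B$;
- *light* if $\sigma_v(N_v)\le d_v$;
- *heavy* if $\sigma_v(C)+\sigma_v(C')>d_v$ whenever $C,C'$ are clusters included in different branches of $v$ and $\sigma_v(C),\sigma_v(C')>0$.

We shall consider the following condition:

**(H1)** Every node is thin, light or heavy.

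**Proposition 2.** *A 3-monotone hierarchical model satisfies (H1).*

*Proof.* Let $v$ be a node that is not thin. Call an event $A$ *partial* if it is included in a branch of $v$ and $0<\sigma_v(A)<d_v$. By Lemma 1(b), each branch with $\mu_B(N_v)>0$ contains a partial singleton. So at least three branches include partial events.

Take $r\ge3$ partial events in different branches. By Lemma 1(a) and (7), their values under $\sigma_v$ satisfy the hypothesis of Lemma 3 with $t=d_v$. Therefore:

$(*)$ either these values have sum at most $d_v$, or any two of them have sum greater than $d_v$.

Consider now the pairs $\{A,A'\}$ of partial events in different branches. We claim that $\sigma_v(A)+\sigma_v(A')>d_v$ holds for all of them or for none. If $A'$ and $A''$ lie in different branches, the pairs $\{A,A'\}$ and $\{A,A''\}$ behave alike by $(*)$. If they lie in the same branch, compare both pairs with $\{A,A'''\}$, where $A'''$ is partial and lies in a third branch. Finally, for any two pairs there is a pair sharing a member with each. This proves the claim.

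If the inequality holds for all pairs, then $v$ is heavy, because the inequality in Definition 2 is automatic when one of the two values equals $d_v$.

Suppose it holds for none. Given a branch $B$, take a partial event $C$ in another branch. By (10), $I(x,C)=0$ for every $x\in N_v\cap B$. Lemma 1(b) gives $I(N_v\cap B,C)=0$, that is,
$$\mu_B(N_v)\le d_v-\sigma_v(C)<d_v.$$
Hence the events $N_v\cap B$ with $\mu_B(N_v)>0$ are partial. Applying $(*)$ to them shows that $v$ is light. □

For the converse direction we need two consequences of (H1). Their proofs do not assume 3-monotonicity.

**Lemma 6.** *Assume (H1). If $B$ is a cluster and $\mu_B(A)>0$, then $\mu_B(x)>0$ for some $x\in A\cap B$.*

*Proof.* Among all counterexamples $(B,A)$, choose one with $|A|$ minimal. Then $A\subseteq B$ and $|A|\ge2$. Let $B'$ be the smallest cluster with $A\subseteq B'\subseteq B$, and let $B_1,\dots,B_r$ be its children. The set $A$ meets at least two of them.

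Let $v$ be the node with branches $(B')^c,B_1,\dots,B_r$, and put
$$h_0=\sigma_v(B^c),\qquad h_i=\mu_{B_i}(A),\qquad H=h_1+\dots+h_r.$$
By (6),
$$0<\mu_B(A)=(H+h_0-d_v)_+-(H-d_v)_+,$$
so $h_0>0$ and $H+h_0>d_v$. By minimality $\mu_B(A\cap B_i)=0$, which by (10) means that $h_i+h_0\le d_v$ for $i=1,\dots,r$.

It follows that at least two of $h_1,\dots,h_r$ are positive, and that all of $h_0,\dots,h_r$ are smaller than $d_v$. Thus $A\cup B^c\subseteq N_v$, and $v$ is neither thin nor light.

Now take $i\ge1$ with $h_i>0$. Minimality, applied to $(B_i,A\cap B_i)$, gives $x\in B_i$ with $0<\sigma_v(x)\le h_i$. The clusters $x$ and $B^c$ show that $v$ is not heavy, contradicting (H1). □

**Lemma 7.** *Assume (H1). Let $x_1,x_2,x_3\notin S$ lie in different branches $B_1,B_2,B_3$ of $v$, and let $t,h_i$ be as in (12). If $0<h_i<t<h_1+h_2+h_3$ for $i=1,2,3$, then $v$ is heavy and $\sigma_v(S)=0$.*

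*Proof.* We have $\sigma_v(S\cup x_i)=d_v-t+h_i<d_v$, so $S\cup\{x_1,x_2,x_3\}\subseteq N_v$. Therefore $\mu_{B_i}(N_v)\ge h_i>0$ and
$$\sigma_v(N_v)\ge d_v-t+h_1+h_2+h_3>d_v.$$
Being neither thin nor light, $v$ is heavy.

Suppose that $\mu_B(S)>0$ for some branch $B$, and choose $i$ with $B_i\ne B$. Lemma 6 gives $y\in S\cap B$ and $z\in(S\cup x_i)\cap B_i$ with $\sigma_v(y),\sigma_v(z)>0$. Then
$$d_v<\sigma_v(y)+\sigma_v(z)\le\sigma_v(S\cup x_i)<d_v,$$
a contradiction. □

**Proposition 3.** *If (H1) holds and $\varphi(T)\ge0$ for every clique with three elements, then $\underline P$ is 3-monotone.*

*Proof.* We already know that $\underline P$ is 2-monotone. Suppose that $q(\{x_1,x_2,x_3\}|S)<0$, and take a node $v$ at which these outcomes lie in different branches $B_1,B_2,B_3$.

By (12) and Lemma 2(c), we have $0<h_i<t<h_1+h_2+h_3<2t$. By Lemma 7, $v$ is heavy, $t=d_v$ and $h_i=\mu_{B_i}(S\cup x_i)$. Lemma 6 provides $y_i\in B_i$ with $0<\sigma_v(y_i)\le h_i$. Since $v$ is heavy, $Y=\{y_1,y_2,y_3\}$ is a clique by (10). Lemma 5 and (12) now give
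$$\varphi(Y)=q(Y|\emptyset)=\sum_{i=1}^3\sigma_v(y_i)-2d_v\le h_1+h_2+h_3-2t<0,$$
a contradiction. □

The next result removes the set $S$ from the inequalities of higher order.

**Proposition 4.** *Consider a 3-monotone hierarchical model. Fix $S$, and let $T\subseteq S^c$ be minimal under inclusion subject to $q(T|S)<0$. Then $T$ is a clique, $|T|\ge4$ and $q(T|S)=\varphi(T)$. Moreover, no element of $S$ is adjacent to all the elements of $T$.*

*Proof.* By 3-monotonicity $|T|\ge4$, and by Lemma 1(c) $T$ is a clique. For each $z\in T$, minimality and (2) give
$$q(T\setminus z|S\cup z)=q(T\setminus z|S)-q(T|S)>0.$$
Take distinct $x_1,x_2,x_3\in T$ and a node $v$ at which they lie in different branches, and let $t,h_i$ be as in (12). Taking $z=x_3$ and applying Lemma 1(c), we obtain
$$0<q(\{x_1,x_2\}|S\cup x_3)=D(t-h_3;h_1,h_2).$$
By Lemma 2(a), $h_1,h_2>0$ and $h_3<t<h_1+h_2+h_3$. Permuting the indices gives all the inequalities required in Lemma 7. Since (H1) holds by Proposition 2, we conclude that $\sigma_v(S)=0$.

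For every branch $B$ of $v$ and every event $A$, Lemma 1(b) then yields
$$\mu_B(A)\le\mu_B(S\cup A)\le\mu_B(S)+\mu_B(A)=\mu_B(A).$$
By (11) and Lemma 5, $q(T|S)=q(T|\emptyset)=\varphi(T)$.

Finally, each $s\in S$ has $\sigma_v(s)=0$. By (10), it is not adjacent to any $x_i$ outside its own branch. □

We can now state the main result.

**Theorem 2.** *Let $3\le k\le\infty$. A hierarchical model is $k$-monotone if and only if both of the following conditions hold:*

*(H1) Every node is thin, light or heavy.*

*(H2) Every clique $T$ of the interaction graph with $3\le|T|\le k$ satisfies*
$$\sum_{C\in\mathcal K,\ T\not\subseteq C}\alpha(C)\le1.$$

*Proof.* Condition (H1) is necessary by Proposition 2, and (H2) by (1) and Lemma 5.

Conversely, assume both conditions. The model is 3-monotone by Proposition 3. If (1) failed for some $S,T$, we could shrink $T$ to a minimal set with $q(T|S)<0$. By Proposition 4, this would be a clique with $4\le|T|\le k$ and $\varphi(T)<0$, contradicting (H2). □

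Neither condition can be dropped. The uniform PMM with $n=4$ and $\delta=1$ has no adjacent outcomes, so it satisfies (H2), but it is not 3-monotone by Example 1. The next example shows the role of (H2), and also that it is not enough to apply Theorem 1 at each node.

**Example 2.** On $\{x_1,\dots,x_4\}$, consider the bounds $P(x_i)\le0.6$ and $\beta\le P(\{x_1,x_2\})\le1-\beta$, where $0\le\beta\le0.4$. The clusters of sizes one, two and three have $\alpha$ equal to $0$, $\beta$ and $0.4-\beta$, respectively. Both nodes have $d_v=1-\beta$ and are heavy, and the interaction graph is complete.

We find $\varphi(T)=\beta-0.2$ for $|T|=3$, and $\varphi(\mathcal X)=2\beta-0.6$. The model is therefore 3-monotone exactly when $\beta\ge0.2$, and a belief function exactly when $\beta\ge0.3$.

On the other hand, its restriction to the three branches of either node is a probability interval with $\sum_B(d_v-\omega_B)=0.8-\beta\le d_v$. By Theorem 1, both restrictions are belief functions for every $\beta$. ♦

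### 4.3. Möbius inverse and order of monotonicity

**Lemma 8.** *The interaction graph of a hierarchical model is chordal.*

*Proof.* Give the edge of the tree with sides $C,C^c$ the length $\alpha(C)+\alpha(C^c)$, contracting the edges of length zero. Let $\rho$ be the resulting distance. Since $\varphi(x)=\overline P(x)$, the definition of $\varphi$ gives
$$2\varphi(\{x,y\})=\overline P(x)+\overline P(y)-\rho(x,y).$$
Outcomes with $\overline P(x)=0$ are isolated. By Lemma 5, two other outcomes $x,y$ are adjacent exactly when the open balls around them with radii $\overline P(x),\overline P(y)$ meet in the metric tree. These balls are subtrees, and intersection graphs of subtrees of a tree are chordal [8, Ch. 4]. □

A chordal graph on $n$ vertices has at most $n$ maximal cliques, and they can be listed in polynomial time [8, Ch. 4]. This has two consequences.

**Corollary 1.** *The Möbius inverse of a 3-monotone hierarchical model is*
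$$m(E)=\sum_{T\supseteq E,\ T\text{ clique}}(-1)^{|T\setminus E|}\varphi(T)\qquad(E\ne\emptyset).$$
*It can be negative only on maximal cliques, and hence on at most $n$ events.*

*Proof.* By Lemmas 5 and 1(c), $\sum_{E\supseteq T}m(E)$ equals $\varphi(T)$ on cliques and zero on the other non-empty sets. Möbius inversion gives the formula.

If $m(E)=q(E|E^c)<0$, then $E$ is a clique by Lemma 1(c). Proposition 4, applied with $S=E^c$, shows that no element of $E^c$ is adjacent to all of $E$. □

**Corollary 2.** *For a hierarchical model with rational bounds, the greatest $k\in\{2,3,\dots,\infty\}$ for which it is $k$-monotone can be computed in polynomial time.*

*Proof.* There are $O(n)$ clusters, and their lower probabilities are obtained by linear programming. Equation (5) then allows us to check (H1), and Lemma 5 gives the interaction graph. By Theorem 2, it remains to minimize $\varphi$ over the cliques of each size.

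Fix a maximal clique $K$ and $x\in K$. For $x\in T\subseteq K$,
$$\varphi(T)=\overline P(x)-\sum_{C\in\mathcal K,\ C\subseteq x^c,\ C\cap T\ne\emptyset}\alpha(C^c).$$
For a cluster $B\subseteq x^c$ and $0\le j\le|B\cap K|$, let $F_B(j)$ be the maximum, over the $j$-element sets $U\subseteq B\cap K$, of the sum of $\alpha(C^c)$ over the clusters $C\subseteq B$ meeting $U$. These values are immediate for singletons and for $j=0$. Otherwise,
$$F_B(j)=\alpha(B^c)+\max_{j_1+\dots+j_r=j}\ \sum_{i=1}^rF_{B_i}(j_i),$$
where $B_1,\dots,B_r$ are the children of $B$. Adding one child at a time evaluates this maximum in polynomial time. The minimum of $\varphi(T)$ over $x\in T\subseteq K$ with $|T|=j+1$ is $\overline P(x)-F_{x^c}(j)$, and there are at most $n^2$ choices of $(K,x)$. □

## 5. $k$-monotone vertical barrier models

A *vertical barrier model* (VBM) [4] is given by $\underline P(\mathcal X)=1$ and
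$$\underline P(A)=(bP_0(A)+a)_+\quad(A\ne\mathcal X),\qquad b>0,\quad a\le0\le a+b\le1.$$
It is coherent and 2-monotone [4, Prop. 4.1]. The PMM corresponds to $a=-\delta$, $b=1+\delta$, and the total variation neighbourhood to $a=-\delta$, $b=1$. Conditions for the case $k=\infty$ were studied in [10]; our purpose here is to cover every order.

Put $d=a+b$ and $w_x=bP_0(x)$. Then
$$q(T|\emptyset)=1-d+D(d;w_T),\qquad q(T|S)=D(d-w(S);w_T)\quad(S\ne\emptyset).\tag{14}$$
If $d=0$, the model is vacuous and hence a belief function. If $d>0$ and some outcome has probability zero, taking it as $S$ shows that $k$-monotonicity is equivalent to the conditions of Proposition 1 with $t=d$.

So we assume that $P_0$ is strictly positive. We label the outcomes with $w_x<d$ by $1,\dots,r$, in such a way that $w_1\le\dots\le w_r$.

**Theorem 3.** *Consider a VBM with $P_0$ strictly positive, and let $3\le k\le\infty$. If $r\le2$, it is a belief function. For $r\ge3$ there are two cases.*

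*(a) Suppose that $w_1+w_2+w_3\le d$, and let $p$ be the largest index with $w_1+w_p<d$. The model is $k$-monotone if and only if*
$$\sum_{i=1}^pw_i\le d\qquad\text{and}\qquad\sum_{i=p+1}^{\min\{p+k-2,\,r\}}(d-w_i)\le1-d.$$

*(b) Suppose that $w_1+w_2+w_3>d$. The model is $k$-monotone if and only if*
$$\sum_{i=2}^{\min\{k+1,\,r\}}(d-w_1-w_i)_+\le d-w_1\tag{15}$$
*and every set $T$ of $\min\{k,r\}$ consecutive indices satisfies*
$$\sum_{i\in T}(d-w_i)-\sum_{i,j\in T,\ i<j}(d-w_i-w_j)_+\le1.\tag{16}$$

*Proof.* By (14) and Lemma 2, it suffices to check (1) for $S,T\subseteq\{1,\dots,r\}$, and there is nothing to check if $r\le2$.

(a) Let $Z=\{1,\dots,p\}$, and note that $p\ge3$. If $p=3$, then $w(Z)\le d$ by hypothesis. If $p\ge4$ and the model is 3-monotone, Lemma 3 applies to $w_2,\dots,w_p$ with $t=d-w_1$. Since $w_2+w_3\le t$, it gives $w(Z)\le d$. So the first inequality is necessary, and we assume it from now on.

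Any set containing an index $i>p$ and some other index has weight at least $d$. Hence $q(T|S)=(d-w(S))_+$ if $S\not\subseteq Z$, and $q(T|S)=D(d-w(S);w_{T\cap Z})$ if $\emptyset\ne S\subseteq Z$. Both values are non-negative, the second by Lemma 2(a),(b). It remains to consider
$$q(T|\emptyset)=1-d+D(d;w_{T\cap Z})-\sum_{i\in T\setminus Z}(d-w_i).$$
Each term of the last sum is at most $w_1$. The value of $D(d;w_{T\cap Z})$ is zero if $|T\cap Z|\ge2$, at least $w_1$ if $|T\cap Z|=1$, and $d\ge2w_1$ if $T\cap Z=\emptyset$. Thus, for $|T|\le k$, we always have
$$q(T|\emptyset)\ge1-d-\sum_{i=p+1}^{\min\{p+k-2,\,r\}}(d-w_i).$$
Equality holds when $T$ consists of $1$, $2$ and the indices in this sum. This proves (a).

(b) Now any three indices have total weight greater than $d$. If $|S|\ge2$, then $q(T|S)=(d-w(S))_+\ge0$. For a single index $s$,
$$q(T|s)=d-w_s-\sum_{i\in T}(d-w_s-w_i)_+.$$
So (15) says precisely that $q(T|1)\ge0$ whenever $|T|\le k$. It is therefore necessary, and we assume it.

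Suppose that $q(T|s)<0$ with $s>1$ and $|T|\le k$. Delete from $T$ the indices whose terms vanish. At least two remain, and then
$$q(T|s)=w(T)-(|T|-1)(d-w_s).$$
Let $T'$ be $T$ with $1$ replaced by $s$ if $1\in T$, and $T'=T$ otherwise. Since $w(T')-w(T)\le w_s-w_1$, we get
$$q(T'|1)\le w(T')-(|T|-1)(d-w_1)\le q(T|s)<0,$$
a contradiction. Hence (1) holds for all $S\ne\emptyset$.

By (2), the minimum of $q(T|\emptyset)$ over $|T|\le k$ is then attained with $|T|=\min\{k,r\}$. Moreover, $q(T|\emptyset)$ is one minus the left-hand side of (16). It remains to show that some minimizer of this size consists of consecutive indices.

Choose one with $\max T-\min T$ as small as possible. Put $i=\min T$ and $j=\max T$, and suppose that $i<z<j$ with $z\notin T$. As a function of the weight $y$ of one member, with the set $R$ of the other members fixed, $q(T|\emptyset)$ is a constant plus
$$y+\sum_{e\in R}(d-w_e-y)_+.$$
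There are two possibilities.

- If $w_z+w_e\le d$ for some $e\in T\setminus\{i,j\}$, take $R=T\setminus i$. The function is non-increasing for $y\le w_z$, so $i$ can be replaced by $z$.
- Otherwise, take $R=T\setminus j$. For $y\ge w_z$ only the summand $e=i$ can be non-zero, so the function is non-decreasing there, and $j$ can be replaced by $z$.

Either replacement gives a minimizer with a smaller value of $\max T-\min T$, a contradiction. □

**Example 3.** Consider the total variation neighbourhood of the uniform distribution, with $0<\delta<1$ and $3\le k\le n-1$. Put $\theta=n(1-\delta)$. If $\theta\le1$ the model is vacuous, and if $\theta\ge3$ the first inequality in (a) fails. For $1<\theta<3$, condition (16) always holds, while (15) reads $k(\theta-2)_+\le\theta-1$. Thus the model is $k$-monotone if and only if
$$n(1-\delta)\le2+\frac1{k-1}.\qquad♦$$

## 6. Conclusions

The characterization of completely monotone PMMs in [11] concerns one order of monotonicity and a tree with a single node. Theorem 2 covers every order $k\ge3$ and every finite tree, and Theorem 3 covers the same orders for vertical barrier models on finite spaces. In a hierarchical model, the structural restrictions at the nodes all appear at order three, and each higher order only adds the inequalities for cliques of that size.

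The cross-free assumption cannot simply be removed, since two crossing events may already destroy 2-monotonicity. This is shown by the familiar example of two fair coins with unknown dependence [14]: if $A$ and $B$ are the events that the first and the second coin land heads, then $\underline P(A\cup B)+\underline P(A\cap B)=1/2<\underline P(A)+\underline P(B)$.
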